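# Lower Bounds for Subgradient Projection with Outer Approximation in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sugishita and Anjos combine subgradient projection with outer approximations built from eigenvectors of the slack matrix, and ask for the non-asymptotic rate of their method. We determine the best worst-case rate attainable in unrestricted dimension. For problems with a strictly feasible direction and condition number $\kappa$, reaching a fixed relative accuracy can take $\Omega(\kappa^2)$ iterations, whatever the nonnegative step sizes. This holds for every choice of cuts from the negative eigenspaces at the iterates, provided cuts are retained. With a known optimal value, $O(\kappa^2)$ iterations suffice without any outer approximation. Our main result is that $\Omega(\kappa^2/\log^2\kappa)$ iterations can be necessary even if the full semidefinite constraint is imposed on the span of all negative eigenvectors found so far. These are not oracle bounds: given the optimal value, an accelerated method using the same kind of information needs $O(\kappa)$ iterations.

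**Keywords:** Semidefinite Programming, Outer Approximation, Subgradient Projection Method, Lower Complexity Bounds

## 1 Introduction

Many algorithms for large semidefinite programming (SDP) problems learn about the constraint only through eigenvectors of the slack matrix. An eigenvector with a negative eigenvalue yields a violated linear inequality, as in the cutting-plane methods described by Krishnan and Mitchell [7].

Much work has gone into making better use of these eigenvectors. Bertsimas and Cory-Wright [3] aggregate several of them into one cut, and Sasaki et al [16] describe a continuum of such aggregations. Ahmadi et al [1] use pairs of eigenvectors to form second-order cone constraints. The spectral bundle method of Helmberg and Rendl [6] models the constraint on a whole subspace collected over several iterations.

Sugishita and Anjos [17] add projections onto stored cuts to the subgradient projection method of Nedić [10] and Neto and De Pierro [13]. In their experiments, cuts derived from the projection onto the positive semidefinite cone reduce the iteration count from hundreds to a few dozen, compared with minimum-eigenvector cuts. They prove convergence and leave the rate open.

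Existing complexity results do not settle this question. Pang [14] proves an $O(1/\sqrt{T})$ bound after $T$ iterations for subgradient methods with feasibility updates, and lower bounds for a model generalising Haugazeau's algorithm. The lower bounds of Nemirovsky and Yudin [11], and those of Wang [19] under error bounds, concern methods that receive one subgradient per query. A projection cut carries more information. Dang and Lan [4] show that, for linear matrix inequalities, projections onto the cone reduce the dependence on the condition number from quadratic to linear. Hence no oracle argument can show that the method of [17] with projection cuts needs quadratically many iterations. One could hope that the stored cuts provide acceleration, as stored directions do in Krylov methods.

We show that in the worst case they do not. On explicit instances with $O(T)$ variables and condition number $O(\sqrt T)$, the method fails to reach a fixed relative accuracy in $T$ iterations. This holds for all nonnegative step sizes and all cuts taken from the negative eigenspaces at the iterates, with every cut retained. We then allow the semidefinite constraint to be imposed on the span of all these eigenspaces, and prove the same conclusion with condition number $O(\sqrt T\log T)$. This second result depends on off-diagonal data: for diagonal problems, the same approximation halves the distance to the feasible set in a number of iterations linear in the condition number.

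Our constructions borrow three ideas. Instances that release one coordinate at a time are classical [11, 12]. We prescribe a trajectory and then fit the problem to it, in the spirit of Taylor et al [18]; Kuruzov et al [8] likewise use one slow trajectory for a family of smooth methods with memory. Finally, we use the dyadic decomposition behind the logarithmic bound for triangular truncation [9].

Section 2 describes the methods and states the bounds. Section 3 constructs the instances, and Section 4 discusses limitations. Detailed proofs are in the appendices.

## 2 Methods and Complexity Bounds

### 2.1 Subgradient Projection with Outer Approximations

Let $C,A_1,\dots,A_n$ be symmetric matrices of order $m$, and write $\mathcal A(x)=\sum_i x_iA_i$. We study

$$\min_{x\in\mathbb R^n}\ b^Tx\quad\text{s.t.}\quad S(x):=\mathcal A(x)-C\succeq0. \tag{1}$$

Let $F$ be the feasible set and $f^*$ the optimal value. Put $[a]^+=\max\{a,0\}$ and

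$$g(x)=-\lambda_{\min}(S(x)),\qquad \sigma=\max_{\|x\|=1}\|\mathcal A(x)\|_F,\qquad \tau=\max_{\|x\|=1}\lambda_{\min}(\mathcal A(x)).$$

The function $g$ is convex and $\sigma$-Lipschitz.

**Assumption 1.** *Problem (1) has an optimal solution, $b\ne0$, and $\tau>0$.*

The *condition number* is $\kappa=\sigma/\tau\ge1$. Moving along a direction that attains $\tau$ gives the error bound of Deng and Hu [5], which is also used in [17]:

$$\operatorname{dist}(x,F)\le[g(x)]^+/\tau. \tag{2}$$

Given step sizes $\alpha^{(k)}\ge0$ and closed convex sets $P^{(k)},Q^{(k)}\supseteq F$, the method of [17] is

$$\begin{aligned}y^{(k)}&=\Pi_{P^{(k)}}\big(x^{(k)}-\alpha^{(k)}b\big),\\ x^{(k+1)}&=\Pi_{Q^{(k)}}\Big(y^{(k)}-\frac{[g(y^{(k)})]^+}{\|d^{(k)}\|^2}\,d^{(k)}\Big),\qquad d^{(k)}\in\partial g(y^{(k)}),\end{aligned} \tag{3}$$

where $\Pi$ denotes Euclidean projection.

Let $R>0$ be the distance from $x^{(0)}$ to the optimal set. We measure accuracy by

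$$\operatorname{err}(x)=\max\Big\{\frac{b^Tx-f^*}{\|b\|},\ \frac{g(x)}{\sigma}\Big\}.$$

We call $x$ a *coarse solution* if

$$b^Tx-f^*<\|b\|R/8\qquad\text{and}\qquad\operatorname{dist}(x,F)<R/8.$$

By (2),

$$\operatorname{err}(x)<\frac{R}{8\kappa}\quad\Longrightarrow\quad x\text{ is a coarse solution}. \tag{4}$$

### 2.2 Outer Approximations from Negative Eigenvectors

Let $E(z)$ be the span of the eigenvectors of $S(z)$ with negative eigenvalues. A *cut at $z$* is an inequality $\operatorname{tr}(BS(x))\ge0$, where $B\succeq0$ is nonzero and has range in $E(z)$. For a subspace $V\subseteq\mathbb R^m$, define

$$F(V)=\{x: v^TS(x)v\ge0\text{ for all }v\in V\}.$$

Thus $F(E(z))$ is the set of points that satisfy all cuts at $z$.

A run of (3) *examines* each $y^{(k)}$ before forming $Q^{(k)}$. It may also examine $x^{(k)}$ before forming $P^{(k)}$.

**Definition 2.** *Let $z_1,\dots,z_p$ be the infeasible points examined so far. Let $O$ be a closed convex set on which, for each $i$, at least one cut at $z_i$ holds.*

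1. *$O$ is a* cut approximation *if $O\supseteq F(E(z_1))\cap\dots\cap F(E(z_p))$.*
2. *$O$ is a* subspace approximation *if $O\supseteq F(E(z_1)+\dots+E(z_p))$.*

*For $p=0$, both conditions mean $O=\mathbb R^n$.*

Let $N(z)=\Pi_{\mathbb S^m_+}(S(z))-S(z)$. The rule `min` of [17] takes $B=vv^T$ for a minimum eigenvector $v$. The rule `comb` takes $B=N(z)$, and `min+comb` takes both. All three give cut approximations.[^1] So do the cuts of [3, 16], and second-order cone constraints formed from two negative eigenvectors at the same point.

[^1]: We read $P_{\min}^{(k-1)}$ in equation (14) of [17] as $P_{\min}^{(k)}$, in agreement with their equation (15). The rule `min` formally adds an inequality at feasible points too. This plays no role in Theorems 4 and 5 when $t_0>0$, because all iterates considered there are then infeasible.

Every cut approximation is a subspace approximation. Subspace approximations may also couple eigenvectors from different iterations. The tightest one, $F(E(z_1)+\dots+E(z_p))$, corresponds to a spectral bundle model with unlimited memory.

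### 2.3 Upper Bounds

The following bound is a routine extension of Polyak's analysis [15]; compare [14, Theorem 3.5]. It is proved in Appendix A.

**Proposition 3.** *Under Assumption 1, let $\alpha^{(k)}=[b^Tx^{(k)}-f^*]^+/\|b\|^2$. For any closed convex sets $P^{(k)},Q^{(k)}\supseteq F$, including $\mathbb R^n$,*

$$\min_{0\le k<T}\operatorname{err}(x^{(k)})\le R\sqrt{3/T}.$$

*In particular, one of these iterates is a coarse solution if $T>192\kappa^2$.*

The information used by `comb` permits a better rate. The function

$$\Phi(x)=\frac{\|N(x)\|_F^2}{2\sigma^2}+\frac{([b^Tx-f^*]^+)^2}{2\|b\|^2}$$

is convex, has a $2$-Lipschitz gradient, and vanishes exactly on the optimal set. Its gradient is a combination of $b$ and the normal of the `comb` cut. After $T$ iterations, the accelerated gradient method gives $\Phi\le4R^2/(T+1)^2$ [2, Theorem 10.34]. Hence $\operatorname{err}\le\sqrt8R/(T+1)$, and a coarse solution is found in $O(\kappa)$ iterations. For feasibility problems this is the approach of [4].

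### 2.4 Lower Bounds

In both theorems the instance is fixed first. The step sizes may depend on $f^*$, on the history of the run, or on the entire instance. In particular, the adaptive rule used in the experiments of [17] is covered.

**Theorem 4.** *For every integer $T\ge1$ there is an instance of (1) satisfying Assumption 1, with $n=4T+3$, $m=4T+2$, $0\in F$ and*

$$\kappa\le106\sqrt T,$$

*that has the following property. Start (3) at $x^{(0)}=-t_0b$ with any $t_0\in[0,1]$, and use any nonnegative step sizes and any cut approximations. Then no point $x$ in the convex hull of $x^{(0)},y^{(0)},\dots,y^{(T-1)},x^{(T)}$ is a coarse solution. Every such point satisfies*

$$\operatorname{err}(x)\ge\frac{R}{848\sqrt T}.$$

**Theorem 5.** *For every $T\in\{1,2,4,8,\dots\}$ there is an instance of (1) satisfying Assumption 1, with $n=4T+3$, $m=12T$, $0\in F$ and*

$$\kappa\le625\sqrt T\,\log_2(4T),$$

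*that has the following property. Start (3) at $x^{(0)}=-t_0b$ with any $t_0\in[0,1]$, and use any nonnegative step sizes and any subspace approximations. Then no point $x$ in the convex hull of $x^{(0)},y^{(0)},\dots,y^{(T-1)},x^{(T)}$ is a coarse solution. Every such point satisfies*

$$\operatorname{err}(x)\ge\frac{R}{5000\sqrt T\,\log_2(4T)}.$$

The choice $t_0=0$ gives a feasible start. Since the conclusions concern the convex hull, averaging the iterates afterwards does not help. Table 1 summarises the results.

**Table 1** Worst-case number of iterations to find a coarse solution, over instances of any dimension with condition number at most $\kappa$, as $\kappa\to\infty$. The value $f^*$ is known and step sizes are chosen as well as possible.

| Method | Iterations |
|---|---|
| (3) without outer approximation | $O(\kappa^2)$ |
| (3) with cut approximations | $\Theta(\kappa^2)$ |
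| (3) with subspace approximations | $\Omega(\kappa^2/\log^2\kappa)$ and $O(\kappa^2)$ |
| Accelerated gradient method on $\Phi$ | $O(\kappa)$ |

## 3 Hard Instances

### 3.1 From Slack Matrices to an SDP Problem

We first prescribe, up to scale, the slack matrices that the method will encounter.

**Definition 6.** *Let $K$ be a positive multiple of $4$, $0<c\le1/4$ and $\Lambda>0$. A $(K,c,\Lambda)$-chain consists of symmetric matrices $S_1,\dots,S_{K+1}$ of a common order at most $3K$, and unit vectors $v_1,\dots,v_K$. With $\ell_{jk}=v_j^TS_kv_j$ and $D_k=S_{k+1}-S_k$, we require:*

- **(C1)** *$S_kv_k=-v_k$ and $S_k+v_kv_k^T\succeq0$ for $k\le K$.*
- **(C2)** *For each $j$, we have $-c\ge\ell_{j1}\ge\dots\ge\ell_{jj}$, and $\ell_{jk}=0$ for $k>j$.*
- **(C3)** *$\|\sum_kt_kD_k\|_F\le\Lambda\|t\|$ for all $t\in\mathbb R^K$, and $\|S_{K+1}\|_F\le\sqrt K$.*

*The chain is* isotropic *if it also satisfies:*

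- **(C4)** *$v_i^TS_kv_j=0$ whenever $i,j<k$.*

By (C1), each of $S_1,\dots,S_K$ has exactly one negative eigenvalue, so all cut rules coincide. By (C2), a cut is violated by at least $c$ until it is found, and it stays tight afterwards. Tightness will make the step sizes irrelevant, and the margin $c$ will control $\kappa$. Condition (C4) makes the constraint on the span of past eigenvectors hold automatically.

Define the $K\times K$ matrix $G$ by

$$G_{jk}=v_j^TD_kv_j=\ell_{j,k+1}-\ell_{jk}.$$

It is lower triangular with unit diagonal. Let $\mathbf 1$ be the all-ones vector and put

$$w=G^{-1}\mathbf 1,\qquad Z=\frac{c}{\sqrt K}\Big(I-\sum_{k=1}^Kw_kD_k\Big).$$

The variables are $x=(\xi,\zeta_1,\zeta_2,\zeta_3)\in\mathbb R^K\times\mathbb R^3$. The slack matrix is

$$S(x)=\begin{pmatrix}W(x)&0\\0&1+\xi_K-\zeta_1/\sqrt K\end{pmatrix},\qquad W(x)=-\sum_{k=1}^K\xi_kD_k+\frac{\zeta_1+\zeta_2}{\sqrt K}S_{K+1}+\zeta_3Z. \tag{5}$$

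For $1\le k\le K+1$, define the point $r_k$, and with it the objective, by

$$r_k=(\underbrace{0,\dots,0}_{k-1},\underbrace{1,\dots,1}_{K-k+1},\sqrt K,0,0),\qquad b=-r_1. \tag{6}$$

The sum in (5) telescopes at $r_k$, giving $W(r_k)=S_k$. Hence

$$S(tr_k)=\begin{pmatrix}tS_k&0\\0&1\end{pmatrix}\qquad\text{for }k\le K. \tag{7}$$

**Proposition 7.** *For any $(K,c,\Lambda)$-chain, the problem (5)–(6) satisfies Assumption 1, with $0\in F$, $f^*=-K$ and*

$$\kappa^2\le\frac{6K}{c^2}\big(\Lambda^2+(\Lambda+1)^2+4\big). \tag{8}$$

*Start (3) at $-t_0b$ with $t_0\in[0,1]$, and use any nonnegative step sizes. Use cut approximations or, if the chain is isotropic, any subspace approximations. Then $R\le\|b\|=\sqrt{2K}$. Moreover, every $x$ in the convex hull of $x^{(0)},y^{(0)},\dots,x^{(K/4)}$ satisfies at least one of the following:*

1. *$b^Tx-f^*\ge K/2$;*
2. *$\operatorname{dist}(x,F)\ge\sqrt{2K}/8$ and $g(x)\ge c/4$.*

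*In particular, $x$ is not a coarse solution.*

The proof, in Appendix B, shows that the iterates visit the rays through $r_1,r_2,\dots$ in order. The step sizes affect only the position along each ray.

### 3.2 Instances for Cut Approximations

Let $e_0,\dots,e_K$ be an orthonormal basis of $\mathbb R^{K+1}$, and put $e_{K+1}=0$. For $1\le k\le K+1$, define

$$v_k=\frac{e_0+e_k}{\sqrt2},\qquad S_k=\frac12\sum_{i=1}^{k-1}e_ie_i^T-v_kv_k^T. \tag{9}$$

The vector $v_{K+1}$ is used only to define $S_{K+1}$.

**Lemma 8.** *For every positive multiple $K$ of $4$, (9) defines a $(K,1/4,3)$-chain.*

The lemma is proved in Appendix C.

*Proof of Theorem 4.* Apply Proposition 7 to this chain with $K=4T$. By (8), $\kappa^2\le11136\,T\le106^2\,T$. The bound on $\operatorname{err}$ follows from (4). □

On these instances, each of the first $T$ iterates has relative objective error at least $1/2$ or constraint violation at least $1/16$. So the stopping test used in [17] is not met either.

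### 3.3 Instances for Subspace Approximations

The chain (9) is not isotropic, since $v_1^TS_3v_2=-1/4$. A $2\times2$ constraint on past eigenvectors would already cut off its trajectory.

To obtain (C4), we take $S_k=p_kp_k^T-v_kv_k^T$ with $p_k-v_k$ orthogonal to all earlier $v_j$. Condition (C2) then requires $p_k-v_k$ to have a substantial inner product with every later $v_j$, while (C3) calls for short vectors. A dyadic decomposition meets both requirements with margin of order $1/\log K$.

Let $K=2^L$ with $L\ge2$. For each level $i=0,\dots,L-1$, split $\{1,\dots,K\}$ into consecutive blocks of length $2^i$, and let $I_i(k)$ be the block containing $k$. Each block is the left or right half of a dyadic interval of twice its length. If $I_i(k)$ is a left half, let $I_i^+(k)$ be the corresponding right half.

There are $2K-2$ blocks in total. Take an orthonormal basis of $\mathbb R^{3K-1}$ consisting of $e_0,\dots,e_K$ and one vector $u_I$ for each block $I$. Define

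$$\phi_k=\frac1{\sqrt L}\sum_{i=0}^{L-1}u_{I_i(k)},\qquad \psi_k=\frac1{\sqrt L}\sum_{i:\ I_i(k)\text{ is a left half}}u_{I_i^+(k)}.$$

Set $S_{K+1}=0$ and, for $1\le k\le K$,

$$v_k=\frac{e_0}{\sqrt2}+\frac{e_k}2+\frac{\phi_k}2,\qquad p_k=v_k-2e_k-\psi_k,\qquad S_k=p_kp_k^T-v_kv_k^T. \tag{10}$$

**Lemma 9.** *For $K=2^L$ with $L\ge2$, (10) defines an isotropic $(K,1/(4L),22)$-chain.*

This lemma is also proved in Appendix C.

*Proof of Theorem 5.* Apply Proposition 7 to this chain with $K=4T$ and $L=\log_2(4T)$. By (8), $\kappa^2\le390528\,TL^2\le625^2\,TL^2$. The bound on $\operatorname{err}$ follows from (4). □

### 3.4 Comparison with Diagonal Instances

Consider pure feasibility restoration. Set all step sizes to zero, examine every $x^{(k)}$, and always use the tightest subspace approximation.

On the instance of Section 3.3 with $x^{(0)}=r_1$, Lemma 13 in Appendix B gives $x^{(k)}=r_{2k+1}$ for $k\le K/4$. The point $r_{K+1}$ is feasible because $S_{K+1}=0$, and $F\subseteq\{\xi\le0\}$ by Lemma 11. Therefore

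$$\operatorname{dist}(x^{(k)},F)=\sqrt{K-2k}.$$

After $K/4=\Omega(\kappa^2/\log^2\kappa)$ iterations, the distance has not yet been halved. This cannot happen for linear programs.

**Proposition 10.** *Suppose that Assumption 1 holds and that $C,A_1,\dots,A_n$ are diagonal. The run just described, from any starting point, satisfies*

$$\operatorname{dist}(x^{(T)},F)\le\tfrac12\operatorname{dist}(x^{(0)},F)\qquad\text{for }T=48\big\lceil\sqrt{3\kappa}\big\rceil^2=O(\kappa).$$

The proof is in Appendix D. With diagonal data, the negative eigenspaces at different iterates $x^{(k)}$ are orthogonal, so averaging dilutes the violation. In (10), any two of the vectors $v_k$ have inner product at least $1/2$, even though each $S_k$ vanishes as a quadratic form on the span of the earlier ones.

## 4 Conclusions

With suitably chosen step sizes, the worst-case rate of the method of Sugishita and Anjos is $\Theta(1/\sqrt T)$ for each of their three cut rules. No other choice of cuts from the negative eigenspaces at the iterates improves this order when cuts are retained. A semidefinite model on the span of those eigenspaces improves the error by at most a logarithmic factor. In contrast, the accelerated gradient method evaluates the same projection information at extrapolated points and attains $O(1/T)$.

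The instances have dimension proportional to $T$, and the analysis assumes exact arithmetic. They are not max-cut or graph partitioning relaxations, so they are consistent with the good performance reported in [17]. The theorems do not cover methods that discard cuts, relax the projections, or use eigenvectors with nonnegative eigenvalues.

Finally, we do not know whether the logarithm in Theorem 5 can be removed. A factor $\log^2\kappa$ remains between our lower and upper bounds for subspace approximations.

## Appendix A Proof of Proposition 3

For a closed convex set $O$ and $z\in O$,

$$\|\Pi_O(u)-z\|^2\le\|u-z\|^2-\|\Pi_O(u)-u\|^2. \tag{A1}$$

With the stated step sizes, an iteration of (3) consists of four projections onto sets that contain the optimal set. These sets are the halfspace $\{b^Tx\le f^*\}$, the set $P^{(k)}$, the subgradient halfspace at $y^{(k)}$, and $Q^{(k)}$.

Let $\rho_{k1},\rho_{k2},\rho_{k3}$ be the lengths of the first three moves. Applying (A1) with the optimal solution nearest to $x^{(0)}$ gives

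$$\sum_k(\rho_{k1}^2+\rho_{k2}^2+\rho_{k3}^2)\le R^2.$$

We have $b^Tx^{(k)}-f^*\le\|b\|\rho_{k1}$. Since $\|d^{(k)}\|\le\sigma$, we also have $g(y^{(k)})\le\sigma\rho_{k3}$. Lipschitz continuity then gives $g(x^{(k)})\le\sigma(\rho_{k1}+\rho_{k2}+\rho_{k3})$. Thus

$$\operatorname{err}(x^{(k)})\le\sqrt{3(\rho_{k1}^2+\rho_{k2}^2+\rho_{k3}^2)}.$$

Choose the $k<T$ that minimises the right-hand side. The last assertion follows from (4). □

## Appendix B Proof of Proposition 7

Fix a $(K,c,\Lambda)$-chain. By (C2), $G=I-U$, where $U$ is strictly lower triangular and entrywise nonnegative. Hence $G^{-1}=I+U+\dots+U^{K-1}$ is entrywise nonnegative and lower triangular, with unit diagonal.

Also, $(G\mathbf 1)_j=-\ell_{j1}\ge c$. Multiplying $G\mathbf 1\ge c\mathbf 1$ by $G^{-1}$ gives

$$0\le w_k\le1/c\qquad\text{for all }k. \tag{B1}$$

We have $v_j^TS_{K+1}v_j=0$ by (C2), and $v_j^TZv_j=(c/\sqrt K)(1-(Gw)_j)=0$. Therefore

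$$v_j^TW(x)v_j=-(G\xi)_j=a_j^Tx,\qquad\text{where }a_j:=-\sum_kG_{jk}h_k \tag{B2}$$

and $h_k\in\mathbb R^{K+3}$ is the coordinate vector of $\xi_k$. In particular, $\|a_j\|\ge1$ and $a_j^Tr_k=\ell_{jk}$. Inverting the relation between the $a_j$ and the $h_k$ gives

$$-h_k=a_k+\sum_{j<k}(G^{-1})_{kj}\,a_j, \tag{B3}$$

in which all coefficients are nonnegative.

**Lemma 11.** *The feasible set contains $0$ and is contained in $\{\xi\le0\}$. The point $x^*=(0,\sqrt K,-\sqrt K,0)$ is optimal, and $f^*=-K$. Assumption 1 and (8) hold.*

*Proof.* Clearly $S(0)\succeq0$. If $x\in F$, then $G\xi\le0$ by (B2), so $\xi\le0$. The last diagonal entry of $S(x)$ then gives $\zeta_1\le\sqrt K$. Thus

$$b^Tx=-\sum_k\xi_k-\sqrt K\zeta_1\ge-K.$$

Equality holds at $x^*$, which is feasible because $S(x^*)=0$.

Next we bound $\tau$. Put $\theta=\sqrt K(1+w_K)$ and $\hat x=(-w,-\theta,\theta,\sqrt K/c)$. Then $W(\hat x)=I$, and the linear part of the last diagonal entry at $\hat x$ is $-w_K+\theta/\sqrt K=1$. So $\mathcal A(\hat x)=I$. By (B1) and $c\le1/4$,

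$$\|\hat x\|^2\le\frac K{c^2}\big(2+2(1+c)^2\big)\le\frac{6K}{c^2}.$$

Hence $\tau\ge c/\sqrt{6K}$.

Finally we bound $\sigma$. The identity matrix in $Z$ has order at most $3K$, so (C3) and (B1) give $\|Z\|_F\le c\sqrt3+\Lambda\le\Lambda+1$. It follows that

$$\|W(x)\|_F\le\Lambda\|\xi\|+|\zeta_1|+|\zeta_2|+(\Lambda+1)|\zeta_3|.$$

Also $(\xi_K-\zeta_1/\sqrt K)^2\le2\|x\|^2$. By the Cauchy–Schwarz inequality, $\sigma^2\le\Lambda^2+(\Lambda+1)^2+4$. This proves (8). □

For $0\le j<K$, let $H_j=\{x:a_i^Tx\ge0\text{ for }1\le i\le j\}$.

**Lemma 12.** *Let $0\le j<K$, and let $O\subseteq H_j$ be a closed convex set containing $tr_{j+1}$ for all $t\ge0$.*

1. *If $u=\sum_{i\le j+1}t_ir_i$ with all $t_i\ge0$, then $\Pi_O(u)=(\sum_it_i)\,r_{j+1}$.*
2. *If $j\ge1$, $t\ge0$ and $u=tr_j+ta_j/\|a_j\|^2$, then $\Pi_O(u)=tr_{j+1}$.*

*Proof.* In the first case put $t=\sum_it_i$. In both cases it suffices to show that

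$$tr_{j+1}-u=\sum_{i\le j}\mu_ia_i\qquad\text{with all }\mu_i\ge0. \tag{B4}$$

Indeed, $a_i^Tr_{j+1}=0$ for $i\le j$. So for every $x\in O$, (B4) gives

$$(tr_{j+1}-u)^T(x-tr_{j+1})=\sum_{i\le j}\mu_ia_i^Tx\ge0,$$

which characterises the projection.

In the first case,

$$tr_{j+1}-u=\sum_{i\le j}t_i\sum_{k=i}^{j}(-h_k),$$

and (B4) follows from (B3). In the second case,

$$tr_{j+1}-u=t\big(-h_j-a_j/\|a_j\|^2\big).$$

By (B3), the coefficient of $a_j$ is $t(1-\|a_j\|^{-2})\ge0$, and the other coefficients are nonnegative. □

**Lemma 13.** *In any run allowed by Proposition 7, each of $x^{(0)},y^{(0)},\dots,x^{(K/4)}$ is a nonnegative multiple of one of $r_1,\dots,r_{K/2+1}$. The multiple is positive if $t_0>0$. If $t_0=1$, all step sizes are zero and every $x^{(k)}$ is examined, then $x^{(k)}=r_{2k+1}$ for $k\le K/4$.*

*Proof.* Extend each $v_j$ by a zero in the last coordinate. Consider a point $tr_j$ with $t>0$ and $j\le K$. By (7) and (C1), the only negative eigenvalue of $S(tr_j)$ is $-t$, and it is simple with eigenvector $v_j$. Consequently $g(tr_j)=t$ and $\partial g(tr_j)=\{-a_j\}$. Every cut at $tr_j$ is equivalent to $a_j^Tx\ge0$.

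Say that the run is at *stage $j$* if the negative eigenspaces of the infeasible points examined so far are exactly the lines spanned by $v_1,\dots,v_j$. At stage $j<K$, every allowed approximation $O$ is contained in $H_j$. A cut approximation contains the ray through $r_{j+1}$ by (C2). If the chain is isotropic, a subspace approximation contains this ray by (C4). Thus Lemma 12 applies to $O$.

We show by induction that, for $k\le K/4$, iteration $k$ begins at a stage $j\le2k$ with $x^{(k)}=tr_{j+1}$ for some $t\ge t_0$. This holds for $k=0$, since $x^{(0)}=t_0r_1$.

Suppose it holds for some $k<K/4$. If $x^{(k)}$ is examined and $t>0$, the stage becomes $j'=j+1$. Otherwise it remains $j'=j$. Put $t'=t+\alpha^{(k)}$. Since

$$x^{(k)}-\alpha^{(k)}b=tr_{j+1}+\alpha^{(k)}r_1,$$

the first part of Lemma 12 gives $y^{(k)}=t'r_{j'+1}$.

If $t'=0$, this point is feasible, the stage is unchanged, and $x^{(k+1)}=0$. If $t'>0$, examining $y^{(k)}$ raises the stage to $j'+1\le2k+2\le K/2$. The second part of Lemma 12 then gives $x^{(k+1)}=t'r_{j'+2}$. This completes the induction.

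In the special case described in the lemma, $t'=1$ throughout and the stage increases by exactly two in each iteration. □

*Proof of Proposition 7.* The first assertions are in Lemma 11. We have $\|b\|^2=2K$ and

$$R^2\le\|t_0r_1-x^*\|^2=K\big(t_0^2+(1-t_0)^2+1\big)\le2K.$$

By Lemma 13, every point of the convex hull has the form $x=\sum_{i\le K/2+1}t_ir_i$ with all $t_i\ge0$. Put $t=\sum_it_i$. Since $r_1^Tr_i\le2K$, we have $b^Tx\ge-2Kt$.

If $t\le1/4$, then

$$b^Tx-f^*\ge K/2\ge\|b\|R/4.$$

Suppose instead that $t>1/4$. The last $K/2$ coordinates of $\xi$ equal $t$, while $F\subseteq\{\xi\le0\}$. Hence

$$\operatorname{dist}(x,F)\ge t\sqrt{K/2}\ge\sqrt{2K}/8\ge R/8.$$

Moreover, $g(x)\ge-v_K^TW(x)v_K=-\sum_it_i\ell_{Ki}\ge ct\ge c/4$. In neither case is $x$ a coarse solution. □

## Appendix C Proofs of Lemmas 8 and 9

In this appendix, a vector $t\in\mathbb R^K$ is extended by a zero at index $0$.

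*Proof of Lemma 8.* For $k\le K$, the sum in (9) is positive semidefinite and annihilates $v_k$, which gives (C1). Since $v_j^Tv_k=1/2$ for $j\ne k$,

$$\ell_{jk}=\begin{cases}-1/4,&k<j,\\-1,&k=j,\\0,&k>j.\end{cases}$$

This gives (C2) with $c=1/4$.

For $1\le k\le K$, the matrix $\sum_it_iD_i$ has $(k,k)$ entry $t_k-t_{k-1}/2$. Its $(0,k)$ and $(k,0)$ entries equal $(t_k-t_{k-1})/2$, and all its other entries vanish. Its squared Frobenius norm is therefore at most $(9/4+2)\|t\|^2\le9\|t\|^2$. Finally, $\|S_{K+1}\|_F=\sqrt{K+1}/2\le\sqrt K$. □

For Lemma 9 we need an estimate for differences of rank-one matrices. Given a sequence of vectors $q=(q_1,\dots,q_K)$, put $q_{K+1}=0$ and define the seminorm

$$\beta(q)=\max_{\|t\|=1}\Big\|\sum_{k=1}^Kt_k(q_{k+1}-q_k)\Big\|.$$

If $q$ and $q'$ take values in orthogonal subspaces, then $\beta(q+q')^2\le\beta(q)^2+\beta(q')^2$.

**Lemma 14.**

1. *Suppose that each $q_k$ is zero or a member of a fixed orthonormal basis, and that each basis vector that occurs does so on an interval of indices. Then $\beta(q)\le2$.*
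2. *For every sequence $q$ and every $t\in\mathbb R^K$,*

$$\Big\|\sum_{k=1}^Kt_k\big(q_{k+1}q_{k+1}^T-q_kq_k^T\big)\Big\|_F\le2\beta(q)\,\max_k\|q_k\|\,\|t\|.$$

*Proof.* A basis vector occurring on $\{i,\dots,j\}$ has coefficient $t_{i-1}-t_j$ in the sum defining $\beta(q)$. The square of this coefficient is at most $2t_{i-1}^2+2t_j^2$. The intervals are disjoint, so summing over them gives at most $4\|t\|^2$. This proves the first part.

For the second part, put $\Delta_k=q_{k+1}-q_k$, so that

$$q_{k+1}q_{k+1}^T-q_kq_k^T=\Delta_kq_{k+1}^T+(\Delta_kq_k^T)^T.$$

For any vectors $z_k$, applying the definition of $\beta(q)$ to each column gives

$$\Big\|\sum_kt_k\Delta_kz_k^T\Big\|_F^2=\sum_i\Big\|\sum_kt_k(z_k)_i\Delta_k\Big\|^2\le\beta(q)^2\sum_kt_k^2\|z_k\|^2.$$

Use this with $z_k=q_{k+1}$ and with $z_k=q_k$. □

*Proof of Lemma 9.* We have $\|\phi_k\|=\|v_k\|=1$ and $\|\psi_k\|\le1$. The blocks $I_i^+(k)$ partition $\{k+1,\dots,K\}$: an index $j>k$ lies in the one whose level is the largest $i$ with $I_i(j)\ne I_i(k)$. Therefore $\psi_k^T\phi_j$ equals $1/L$ if $j>k$, and zero otherwise.

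Put $\Gamma_{jk}=v_j^Tv_k$ and $\eta=1/(2L)\le1/4$. Then

$$p_k^Tv_j=\begin{cases}\Gamma_{jk},&j<k,\\0,&j=k,\\\Gamma_{jk}-\eta,&j>k.\end{cases}$$

The case $j=k$ gives (C1). The case $j<k$, together with $S_{K+1}=0$, gives (C4). In particular, $\ell_{jk}=0$ for $k>j$.

For $k<j$,

$$\ell_{jk}=\eta^2-2\eta\Gamma_{jk},\qquad \Gamma_{jk}=\frac12+\frac{|\{i:I_i(j)=I_i(k)\}|}{4L}.$$

Blocks are intervals, so $\Gamma_{jk}$ is nondecreasing in $k$ for $k<j$. Since $1/2\le\Gamma_{jk}\le1$, we also have

$$-1\le\ell_{jk}\le\eta^2-\eta\le-\frac1{4L}.$$

This proves (C2).

For (C3), the first part of Lemma 14 applies to the constant sequence $e_0$ and to the sequence $(e_k)$. It also applies to the contribution of each level to $\sqrt L\,\phi$ and to $\sqrt L\,\psi$. Different levels are orthogonal, so $\beta(\phi)\le2$ and $\beta(\psi)\le2$. It follows that

$$\beta(v)^2\le4\Big(\frac12+\frac14+\frac14\Big)=4.$$

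Now write $p_k=e_0/\sqrt2-\tfrac32e_k+(\tfrac12\phi_k-\psi_k)$. The three terms lie in fixed, mutually orthogonal subspaces, and $\psi_k^T\phi_k=0$. Hence

$$\beta(p)^2\le2+9+(1+2)^2=20,\qquad\|p_k\|^2\le\frac12+\frac94+\frac14+1=4.$$

The second part of Lemma 14 gives

$$\Big\|\sum_kt_kD_k\Big\|_F\le(4+4\sqrt{20})\|t\|\le22\|t\|.$$

Since $S_{K+1}=0$, (C3) holds. □

## Appendix D Proof of Proposition 10

Put $\delta=\operatorname{dist}(x^{(0)},F)$ and $s_k=\|x^{(k+1)}-x^{(k)}\|$. Each iteration consists of three projections onto supersets of $F$. By (A1), $\operatorname{dist}(x^{(k)},F)$ is nonincreasing and $\sum_ks_k^2\le3\delta^2$.

For diagonal data, the tightest subspace approximation consists of all scalar constraints violated at some examined point. A constraint violated at $x^{(k)}$ therefore holds at all later iterates. So each constraint is violated at no more than one $x^{(k)}$, and its violation there is at most $\sigma s_k$.

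Let $p=\lceil\sqrt{3\kappa}\rceil$. Divide the first $48p^2$ indices into $48p$ consecutive groups of size $p$. Some group $J$ satisfies

$$\sum_{k\in J}s_k^2\le\frac{\delta^2}{16p},\qquad\text{and hence}\qquad\sum_{k\in J}s_k\le\frac\delta4.$$

At least $p/2$ indices in $J$ have $s_k^2\le\delta^2/(8p^2)$. Let $\bar x$ be the average of the corresponding iterates $x^{(k)}$. Each constraint is violated by at most one term of this average, so

$$g(\bar x)\le\frac2p\cdot\frac{\sigma\delta}{\sqrt8\,p}.$$

By (2), $\operatorname{dist}(\bar x,F)\le\kappa\delta/(\sqrt2p^2)\le\delta/4$. Every $x^{(k)}$ with $k\in J$ is within $\delta/4$ of $\bar x$, and hence within $\delta/2$ of $F$. Monotonicity of the distance completes the proof. □
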